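\documentclass{article}

\usepackage{amsmath,amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{The price of averaging density kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely data-driven weights can approach the oracle average of $k\ge2$ kernel estimators computed from the same sample, with distinct deterministic bandwidths of order $n^{-1/5}$. On a Sobolev ball of order two, the minimax excess of integrated square error is of order $\min(k,n^{1/50})/n$ for the usual continuous polynomial kernels with equally spaced bandwidths. It is of order $\min(k,k^{9/20}n^{1/50})/n$ for the Gaussian kernel, when $k\le n^\alpha$ with $\alpha<2/5$. The rates are obtained for every Sobolev order $s\ge2$. If $s\ge9/4$, any number of estimators with a compactly supported kernel can be averaged at cost $O(1/n)$.
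\end{abstract}

\section{Introduction}

Kernel estimators of a density that differ by their bandwidths can be merged into one by a linear combination with weights summing to one. The combination with the smallest integrated square error (ISE) is called the oracle. It depends on the unknown density, so weights computed from the data incur an additional error, which we call the price of averaging.

For $k$ non-random initial estimators, the worst-case price of linear aggregation is of order $k/n$ (\cite{RT07}). This applies to kernel estimators once the sample is split. Without splitting, oracle inequalities are known for the selection of a kernel (\cite{LMR16}) and, in Gaussian models, for affine estimators (\cite{DS12,Bel18}) and convolution filters of controlled norm (\cite{JN09}). For the choice of a single bandwidth, \cite{HM87,HM91,HJ92} exhibit an unavoidable relative error $n^{-1/10}$, which corresponds to an excess ISE of order $1/n$. Closest to us, Chernova, Lavancier and Rochet \cite{CLR18} average a fixed number of kernel estimators on the sample that produced them. They prove first-order equivalence with the oracle, state a residual term $O_p(n^{-6/5})$, and remark that $k$ may grow slowly with $n$.

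In this article we find the best possible residual term as a function of $n$ and $k$, for bandwidths of order $n^{-1/5}$ and Sobolev balls of order $s\ge2$. Our upper and lower bounds match up to constants in two settings: continuous polynomial kernels with any number of equally spaced bandwidths, and the Gaussian kernel with up to $n^\alpha$ arbitrarily placed bandwidths, $\alpha<2/5$. The price is never below $1/n$, and the rate $n^{-6/5}$ fails even at fixed smooth densities. On the other hand, it grows linearly in $k$ only up to a critical value. For $s=2$, it then stays at $n^{-49/50}$ in the first setting and increases like $k^{9/20}$ in the second. To our knowledge, neither a lower bound increasing with $k$ nor an upper bound below $k/n$ was available for this problem. Section~\ref{sec:facts} describes the space spanned by the kernels. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:upper} constructs weights that attain it when $s$ is known.

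\section{Some facts on combinations of kernels}\label{sec:facts}

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R$, and let $P_n$ be their empirical measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $\tilde L(t)=\int e^{itx}L(x)dx$. The characteristic functions of $f$ and $P_n$ are $\varphi$ and $\varphi_n$. For fixed $s\ge2$ and $R>0$, let $\cF$ be the set of densities such that
\begin{equation}\tag{\textbf{H}$_f$}\label{Hf}
\textstyle\int|t|^{2s}|\varphi(t)|^2dt\le R .
\end{equation}
Both $\|f\|_\infty$ and $\|f'\|$ are bounded on $\cF$. For $s=2$, \eqref{Hf} is a bound on the parameter $\gamma=\int f''^2$ of \cite{CLR18}.

The kernel $K$ is a bounded symmetric density and $K_u=u^{-1}K(\cdot/u)$. Put $h=n^{-1/5}$, fix $0<a<b$, and consider $k\ge2$ distinct deterministic bandwidths $h_1,\dots,h_k\in[ah,bh]$, where $k$ may depend on $n$. We shall use the assumptions
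\begin{gather}
\text{$K$ vanishes outside $[-1,1]$,}\tag{\textbf{H}$_C$}\label{HC}\\[2pt]
\begin{gathered}
\text{\eqref{HC} holds, $K$ is continuous on $\mathbb R$ and polynomial on $[0,1]$,}\\
\text{and the $h_i$ are equally spaced from $ah$ to $bh$,}
\end{gathered}\tag{\textbf{H}$_P$}\label{HP}\\[2pt]
\text{$K$ is the $\mathcal N(0,1)$ density and $k\le n^\alpha$ for a fixed $\alpha<2/5$.}\tag{\textbf{H}$_G$}\label{HG}
\end{gather}
Assumption \eqref{HP} covers the triangular, Epanechnikov, biweight, triweight and tricube kernels. Set $\ell=h$ under \eqref{HC} and $\ell=h\sqrt k$ under \eqref{HG}, so that $h\le\ell\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Our rates are expressed through
\begin{equation}\label{J}
J=1+\big(n^2\ell^{4s+1}\big)^{1/(4s+2)} .
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $K,a,b,s,R,\alpha$. All statements are for $n$ larger than such a constant.

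For $\lambda\in\mathbb R^k$ with $\lambda^\top\mathbf 1=1$, let $L_\lambda=\sum_i\lambda_iK_{h_i}$ and $\hat f_\lambda=L_\lambda*P_n$. The oracle $\hat f^*=\hat f_{\lambda^*}$ minimizes $\ISE(\hat f_\lambda)=\|\hat f_\lambda-f\|^2$, and we study
$$\cE(\lambda)=\ISE(\hat f_\lambda)-\ISE(\hat f^*).$$
Let $V$ be the span of the $K_{h_i}$ and $V_0=\{L\in V:\int L=0\}$. The map $L\mapsto L*P_n$ is injective, because $\varphi_n$ has isolated zeros. As $\hat f^*$ is the orthogonal projection of $f$ on an affine space with direction $V_0*P_n$,
\begin{equation}\label{proj}
\cE(\lambda)=\|\hat f_\lambda-\hat f^*\|^2=\sup_{L\in V_0\setminus\{0\}}\frac{\langle L*P_n,\hat f_\lambda-f\rangle^2}{\|L*P_n\|^2}.
\end{equation}

The first proposition says that the elements of $V$ have width at most of order $\ell$, and that $V$ has a full supply of low frequencies for this width. No separation of the bandwidths is needed in the Gaussian case.

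\begin{proposition}\label{prop:span}
(i) Under \eqref{HC} or \eqref{HG}, there is a constant $C_0\ge2b$ such that
\begin{equation}\label{width}
\|x^jL\|\le(C_0\ell)^j\|L\|,\qquad L\in V,\ 0\le j\le2k .
\end{equation}
Under \eqref{HG}, moreover, $\|L'\|\le n\|L\|$ on $V$.

(ii) Under \eqref{HP} or \eqref{HG}, there are constants $c_1,C_1>0$ such that, for every integer $1\le m\le c_1\min(k,J)$, the space $V$ has a subspace $V_1$ of dimension $m$ on which
$$\|L'\|\le n\|L\|\qquad\text{and}\qquad\int_{|t|\le C_1m/\ell}\tilde L^2\ge\frac12\int\tilde L^2 .$$
\end{proposition}

\begin{proof}
Under \eqref{HC}, (i) is clear from the supports. Under \eqref{HP}, let $V_1$ be spanned by $m$ of the kernels whose bandwidths are at least $ch/m$ apart. They are linearly independent since their supports are strictly nested. Any $L\in V_1$ is continuous and piecewise polynomial of bounded degree, with pieces of length at least $ch/m$. Equivalence of norms on polynomials gives $\|L'\|\le C(m/h)\|L\|$. Then (ii) follows from Chebyshev's inequality and $J\le1+n^{1/5}$.

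Assume now \eqref{HG}, and take some $h_0\in[ah,bh]$ as the unit of length. The even Hermite functions $\psi_j$, of degree $2j$, can be normalized so that
$$\sum_{j\ge0}z^j\psi_j(x)=(1-z)^{-1/2}\exp\Big(-\frac{1+z}{1-z}\,\frac{x^2}2\Big),\qquad|z|<1 .$$
They form an orthogonal basis of the even functions in $L^2$ and satisfy
$$\|\psi_j\|^2=\frac{\Gamma(j+1/2)}{j!}\asymp(1+j)^{-1/2},\qquad-\psi_j''+x^2\psi_j=(4j+1)\psi_j ,$$
as well as $\tilde\psi_j=\pm\sqrt{2\pi}\,\psi_j$. The kernel $K_{h_i}$ corresponds to $z_i=(1-h_i^2)/(1+h_i^2)$, and $|z_i|\le r$ for some $r\in(0,1)$ depending on $b/a$. Hence $L=\sum\mu_j\psi_j$ belongs to $V$ if and only if $F(\zeta)=\sum\mu_j\zeta^j$ is a combination of the $(1-z_i\zeta)^{-1}$, that is,
$$F=P/Q,\qquad Q(\zeta)=\prod_{i=1}^k(1-z_i\zeta),\qquad\deg P<k .$$
Let $|\cdot|_1$ be the sum of the absolute values of the coefficients of a power series. For $L\in V$, we have $|P|_1\le2^k\sum_{j<k}|\mu_j|\le C^k\|L\|$. Cauchy's estimate on the circle $|\zeta|=r^{-1/2}$ gives $|\mu_j|\le C^kr^{j/2}\|L\|$. The three-term recurrence of the Hermite functions gives $\|x^{2k}\psi_j\|\le(4j+4k)^k\|\psi_j\|$. Therefore
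$$\|x^{2k}L\|\le C^k\sum_{j\ge0}r^{j/2}(j+k)^k\,\|L\|\le(Ck)^k\|L\| ,$$
and \eqref{width} follows by H\"older's inequality. The same argument applies to $\tilde L$ and yields, in the original units, $\|L'\|\le C\sqrt k\,h^{-1}\|L\|\le n\|L\|$.

For (ii), choose $h_0$ so that $[h_0,1.01h_0]$ contains $k'\ge ck$ bandwidths, and form $Q$ with these only. Now $|z_i|\le1/100$. Consider $g=\sum_{j\le k'/2}\mu_j\psi_j$, with generating polynomial $F$. Let $P$ be the part of $FQ$ of degree less than $k'$, and let $L\in V$ have generating function $P/Q$. The difference $FQ-P$ involves only the coefficients of $Q$ of degree at least $k'/2$, whose absolute values sum to at most $2^{k'}10^{-k'}$. Since $|1/Q|_1\le0.99^{-k'}$,
\begin{equation}\label{approx}
\|g-L\|\le C|F-P/Q|_1\le C4^{-k'}|F|_1\le Ck'^24^{-k'}\|g\|\le\|g\|/8 .
\end{equation}
The last step holds if $c_1$ is small enough, as $k\ge1/c_1$.

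Let $D$ be a large constant, $c_1\le D^{-2}$ and $t_0=Dm/\sqrt k$. Consider the $m$-dimensional space of functions $g$ such that $\tilde g$ is a real combination of
$$\cos\big((i+\tfrac12)\pi t/t_0\big)\,\mathbf 1_{|t|\le t_0},\qquad0\le i<m .$$
For such a $g=\sum\mu_j\psi_j$,
$$\sum_j(4j+1)\mu_j^2\|\psi_j\|^2=\|xg\|^2+\|g'\|^2\le\Big(\frac{\pi^2m^2}{t_0^2}+t_0^2\Big)\|g\|^2\le\frac{11k}{D^2}\|g\|^2 .$$
For $D$ large, the part of $g$ with $j>k'/2$ thus has norm at most $\|g\|/8$. By \eqref{approx}, the orthogonal projection $L$ of $g$ on $V$ satisfies $\|L-g\|\le\|g\|/4\le\|L\|/3$. These projections form a space $V_1$ of dimension $m$, on which at most one ninth of $\int\tilde L^2$ comes from $|t|>t_0$. In the original units, $t_0\le Dm/(a\ell)$.
\end{proof}

We shall need two consequences of \eqref{width}. First, the Cauchy--Schwarz inequality with weight $1+x^2/\ell^2$ gives $\int|x^jL|\le C\sqrt\ell\,(C_0\ell)^j\|L\|$ for $0\le j\le k$. If $1\le j\le k$ and the moments of $L$ of order less than $j$ vanish, Taylor's formula then yields
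\begin{equation}\label{taylor}
|\tilde L(t)|\le C\sqrt\ell\,\min\big\{1,(eC_0\ell|t|/j)^j\big\}\,\|L\| .
\end{equation}
Second, $\max_I\tilde L^2\le2\min_I\tilde L^2+2|I|\int_I(\tilde L')^2$ on any interval $I$. Set $\delta=1/(4C_0)$. For non-overlapping intervals of length at most $\delta/\ell$, and any even $L$ with $\|xL\|\le C_0\ell\|L\|$, we obtain
\begin{equation}\label{sampling}
\sum_I|I|\max_I\tilde L^2\le2\sum_I|I|\min_I\tilde L^2+\frac18\int\tilde L^2 .
\end{equation}

We turn to the stochastic terms. For a bounded even $H\in L^2$, let
\begin{align*}
U(H)&=\frac1{n(n-1)}\sum_{i\ne j}H(X_i-X_j),\\
Z(H)&=\langle H*P_n,f\rangle-\langle H*f,f\rangle .
\end{align*}
The variable $Z(H)$ is the centered empirical mean of $H*f$. Hoeffding's decomposition reads $U(H)=\langle H*f,f\rangle+2Z(H)+W(H)$, where $W(H)$ is a degenerate $U$-statistic. Since $f$ is bounded,
\begin{equation}\label{var}
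\E Z(H)^2\le C\|H*f\|^2/n,\qquad\E W(H)^2\le C\|H\|^2/n^2 .
\end{equation}
If $\|H\|\le v$ and $\|H\|_\infty\le\sqrt n\,v$, then for every $p\ge2$,
\begin{equation}\label{mom}
(\E|Z(H)|^p)^{1/p}\le C_p\Big(\frac{\|H*f\|}{\sqrt n}+\frac vn\Big),\qquad(\E|W(H)|^p)^{1/p}\le C_p\frac vn .
\end{equation}
The first bound follows from Rosenthal's inequality and $\|H*f\|_\infty\le Cv$. The second follows from its version for a symmetric degenerate kernel $g=g(X_1,X_2)$, see \cite[Section~2]{GLZ00}:
$$\E\Big|\sum_{i\ne j}g(X_i,X_j)\Big|^p\le C_p\Big\{n^p(\E g^2)^{p/2}+n^{1+p/2}\,\E\big(\E[g^2|X_1]\big)^{p/2}+n^2\,\E|g|^p\Big\}.$$
Indeed, here $\E[g^2|X_1]\le Cv^2$ and $|g|\le4\sqrt n\,v$.

These bounds allow us to compare the random norm in \eqref{proj} with a deterministic one. Define
$$\|L\|_f^2=\|L*f\|^2+\|L\|^2/n,\qquad\Delta(L)=\int_{|t|>n^7}\tilde L^2 .$$

\begin{proposition}\label{prop:norm}
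Assume \eqref{HC} or \eqref{HG}, and let $f\in\cF$. With probability at least $1-n^{-2}$, every even $L\in L^2$ with $\|xL\|\le C_0\ell\|L\|$ satisfies
$$\|L\|_f^2\le C\big(\|L*P_n\|^2+\Delta(L)\big),\qquad\|L*P_n\|^2\le C\big(\|L\|_f^2+\Delta(L)\big).$$
If also $\|L'\|\le n\|L\|$, the terms $\Delta(L)$ can be omitted.
\end{proposition}

\begin{proof}
Cover $[-n^7,n^7]$ by at most $Cn^7$ adjacent intervals $I$ of length $\delta/\ell$. For one of them, put $H(x)=\int_I\cos(tx)dt$ and $y=\int_I|\varphi|^2=\E U(H)$. Expanding the squares gives
$$\int_I|\varphi_n|^2=\frac{|I|}n+\frac{n-1}nU(H),\qquad\int_I|\varphi_n-\varphi|^2\le\frac{4|I|}n+|W(H)| .$$
We have $\|H*f\|^2\le Cy$, and \eqref{mom} applies with $v^2=2\pi|I|$. Hence the variables $(U(H)-y)/(y+|I|/n)$ and $nW(H)/|I|$ have $p$-th absolute moments at most $C_p|I|^{-p/2}$. As $|I|\ge\delta n^\epsilon$, we can fix $p$ so large that, with probability at least $1-n^{-2}$, all the intervals satisfy
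$$\int_I|\varphi_n|^2\ge\frac{|I|}{2n},\qquad\int_I|\varphi_n-\varphi|^2\le\frac{5|I|}n .$$
On this event, \eqref{sampling} gives
\begin{gather*}
\int\tilde L^2\le\Delta(L)+4n\int\tilde L^2|\varphi_n|^2+\frac18\int\tilde L^2,\\
\int\tilde L^2|\varphi_n-\varphi|^2\le4\Delta(L)+\frac{15}n\int\tilde L^2 .
\end{gather*}
Both inequalities follow by Plancherel's formula and the triangle inequality. Finally, $\|L'\|\le n\|L\|$ implies $\Delta(L)\le Cn^{-11}\|L\|_f^2$.
\end{proof}

\section{The lower bound}\label{sec:lower}

By data-driven weights we mean any measurable function $\hat\lambda$ of the sample with $\hat\lambda^\top\mathbf 1=1$. Fix $\omega>0$ such that $\int_{|t|\le2\omega}|t|^{2s}dt\le R/2$. Let $f_0$ be an even density in the Schwartz class whose characteristic function $\varphi_0$ is supported in $(-\omega/2,\omega/2)$, for instance the normalized square of a suitable band-limited function. Under $f_0$, the functions $e_j(x)=\sqrt2\cos(j\omega x)$, $j\ge1$, are centered and orthonormal. Each density in this section is the product of $f_0$ and a trigonometric polynomial, so it also meets the regularity assumptions of \cite{CLR18}.

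We begin with the analogue for weights of the bounds of \cite{HM87,HM91} for bandwidths. For $|\theta|<1$, let $f_\theta(x)=f_0(x)(1+\theta\cos\omega x)$, which belongs to $\cF$.

\begin{proposition}\label{prop:two}
Assume either \eqref{HG}, or that $K$ has a finite variance $c_K$ and that $ah$ and $bh$ are among the bandwidths. For any data-driven weights,
$$\sup_{|\theta|<1}\P_{f_\theta}\big(\cE(\hat\lambda)\ge c/n\big)\ge2/5 .$$
Moreover, for any sequence of such weights and almost every $\theta\in[1/4,1/2]$, the excess $\cE(\hat\lambda)$ is not $o_p(1/n)$ under $f_\theta$.
\end{proposition}

\begin{proof}
Take two bandwidths $h_1<h_2$, equal to $ah$ and $bh$ in the second case, and let $L=h^2(K_{h_1}-K_{h_2})/(h_2^2-h_1^2)\in V_0$. Then $\|L\|^2\le C/h$, and $\tilde L(t)=c_Kh^2t^2(1+o(1))/2$ uniformly for $|t|\le2\omega$. Under \eqref{HG}, where $c_K=1$, this is because $\tilde L(t)$ is the mean of $h^2t^2e^{-ut^2/2}/2$ over $u\in[h_1^2,h_2^2]$. In the second case it follows from the expansion of $\tilde K$ at zero.

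Let $g=f_0\cos(\omega\,\cdot)$ and $\theta\in[1/4,1/2]$. Under $f_\theta$,
$$\E\|L*P_n\|^2\le\|L*f_\theta\|^2+\|L\|^2/n\le Ch^4 .$$
The variable $\langle L*P_n,g\rangle$ has mean $(2\pi)^{-1}\theta\int\tilde L\tilde g^2\ge ch^2$ and variance at most $Ch^4/n$. Thus $\langle L*P_n,g\rangle\ge c\|L*P_n\|$ with probability at least $9/10$.

Put $\delta_n=1/(10\sqrt n)$. On the last event, \eqref{proj} shows that the values of $\cE(\hat\lambda)^{1/2}$ relative to $f_\theta$ and to $f_{\theta+\delta_n}$ add up to at least $c\delta_n$. The $\chi^2$ divergence of $f_{\theta+\delta_n}$ from $f_\theta$ is at most $\delta_n^2$, so the two laws of the sample are within $1/10$ in total variation. For $c$ small enough, $\pi_n(\theta)=\P_{f_\theta}(\cE(\hat\lambda)\ge c/n)$ therefore satisfies
$$\pi_n(\theta)+\pi_n(\theta+\delta_n)\ge4/5,$$
which proves the first claim. Now integrate this inequality over the set $\Theta$ of those $\theta\in[1/4,1/2]$ for which $\pi_n(\theta)\to0$:
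$$\tfrac45|\Theta|\le2\int_\Theta\pi_n+|(\Theta+\delta_n)\setminus\Theta| .$$
The right-hand side tends to zero, so $|\Theta|=0$.
\end{proof}

\begin{remark}\normalfont
The conclusion $\cE(\hat\lambda)=O_p(n^{-6/5})$ of \cite[Proposition~3.3]{CLR18} therefore cannot hold as stated. Take a compactly supported $K$ and the two bandwidths $ah$ and $bh$. In the family $f_\theta$, the parameter $\gamma$ is a positive polynomial in $\theta$. Substituting $2n^{-1}\sum_i\cos(\omega X_i)$ for $\theta$ gives $\hat\gamma>0$ with $\hat\gamma-\gamma=O_p(n^{-1/2})$. The matrices $\Sigma$ and $\widehat\Sigma$ of that paper are invertible, since the two kernels are linearly independent and $f_\theta$ has unbounded support. All the assumptions are thus met. The proof there uses a deterministic expansion of the ISE with remainder $O_p(n^{-6/5})$, whereas the ISE has fluctuations of order $n^{-9/10}$ (\cite{Hal84}). This does not affect their first-order theorem.
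\end{remark}

The dependence on $k$ has another origin, which can be described informally. The transform $\tilde L_\lambda$ varies on frequency windows of length $1/\ell$, and the oracle adapts it to the energy $\int|\varphi|^2$ of each window. An energy of order $1/(n\sqrt\ell)$ is too small to be detected reliably, yet knowing whether it is present reduces the ISE by about $1/n$. Condition \eqref{Hf} allows this much energy in each of the first $J$ windows.

\begin{theorem}\label{th:lower}
Assume \eqref{HP} or \eqref{HG}. For any data-driven weights,
$$\sup_{f\in\cF}\P_f\Big(\cE(\hat\lambda)\ge c\,\frac{\min(k,J)}n\Big)\ge\frac18 .$$
\end{theorem}

The proof hides the energy of each window by random signs, as in \cite{Ing87,BR88}, and combines the windows by Assouad's argument (see \cite{Tsy09}). To select windows that $V$ can tell apart, we use the restricted invertibility principle of Bourgain and Tzafriri, in the form of \cite[Theorem~2]{SS12}. If $\Gamma\ne0$ is a linear map from $\mathbb R^N$ to a Euclidean space, there is a set $S$ of at least $\lfloor\|\Gamma\|_{HS}^2/(4\|\Gamma\|_{op}^2)\rfloor$ coordinates such that
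\begin{equation}\label{RI}
\|\Gamma u\|^2\ge\frac{\|\Gamma\|_{HS}^2}{4N}\,|u|^2\qquad\text{for all $u$ supported in $S$.}
\end{equation}
Here $\|\cdot\|_{HS}$ and $\|\cdot\|_{op}$ are the Hilbert--Schmidt and operator norms.

\begin{proof}
Let $m=\lfloor c_1\min(k,J)\rfloor$. By Proposition~\ref{prop:two}, we may assume that $m$, $k$ and $J$ exceed any given constant. Take $V_1$ from Proposition~\ref{prop:span}, and let $V_2$ be its subspace on which the moments of order less than $\lceil1/\epsilon\rceil$ vanish. Then $V_2\subset V_0$, $m/2\le\dim V_2\le m$, and \eqref{taylor} gives
\begin{equation}\label{kill}
\|L*f_0\|\le C\|L\|/n,\qquad L\in V_2 .
\end{equation}

\emph{The densities.} Let $d=\lfloor\delta/(2\omega\ell)\rfloor\asymp1/\ell$, and let $N\le Cm$ be the smallest integer with $Nd\omega\ge C_1m/\ell$. Split $\{1,\dots,Nd\}$ into consecutive blocks $B_1,\dots,B_N$ of size $d$. For $\xi\in\{0,1\}^N$ and $\varepsilon\in\{-1,1\}^{Nd}$, define
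$$f=f_0\Big(1+\rho\sum_{r=1}^N\xi_r\sum_{j\in B_r}\varepsilon_je_j\Big),\qquad\rho^2=\frac\eta{n\sqrt d}.$$
The translates of $\varphi_0$ by multiples of $\omega$ have disjoint supports. Hence $|\varphi|^2=\varphi_0^2+\sum_r\xi_r\tilde g_r$, where $g_r$ is defined by
$$\tilde g_r(t)=\frac{\rho^2}2\sum_{j\in B_r}\big(\varphi_0^2(t-j\omega)+\varphi_0^2(t+j\omega)\big).$$
As $J\ge2$, \eqref{J} gives $(Nd)^{2s+1}\le C(J/\ell)^{2s+1}\le Cn\sqrt d$, that is, $\rho^2(Nd)^{2s+1}\le C\eta$. It follows that $|f-f_0|\le C\sqrt\eta\,f_0$ and $\int|t|^{2s}|\varphi|^2\le R/2+C\eta$. We fix a constant $\eta\le1/2$ so small that all these functions satisfy $f\ge f_0/2$ and belong to $\cF$. The $g_r$ are orthogonal, with common squared norm $\|g_1\|^2\asymp\rho^4d\asymp n^{-2}$.

\emph{Choice of the windows.} Let $I_r=[((r-1)d+\frac12)\omega,(rd+\frac12)\omega]$, with $I_1$ extended down to $0$. These intervals have length at most $\delta/\ell$ and cover $[0,C_1m/\ell]$. For $L\in V_2$, they carry at least a quarter of $\int\tilde L^2$, so \eqref{sampling} yields $\sum_r|I_r|\min_{I_r}\tilde L^2\ge\frac1{16}\int\tilde L^2$. The function $\tilde g_r$ is even, non-negative and supported in $\pm I_r$, and its integral is of order $\rho^2d$. Since $\tilde L$ is real, even and continuous, the mean value theorem gives
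$$\sum_r\langle L,g_r\rangle^2\ge c\rho^4d^2\sum_r\min_{I_r}\tilde L^2\ge c\|L\|^2/n^2,\qquad L\in V_2 .$$
For $u\in\mathbb R^N$, let $\Gamma u$ be the orthogonal projection of $\sum u_rg_r$ on $V_2$. Then $\|\Gamma\|_{op}^2\le C/n^2$. Summing the last display over an orthonormal basis of $V_2$ shows that $\|\Gamma\|_{HS}^2\ge cm/n^2$. By \eqref{RI}, there is a set $S$ with
\begin{equation}\label{S}
|S|\ge cm,\qquad\|\Gamma u\|\ge c|u|/n\quad\text{for $u$ supported in $S$.}
\end{equation}
We set $\xi_r=0$ outside $S$, and draw the other $\xi_r$ and all the signs independently and uniformly.

\emph{The vector $\xi$ cannot be recovered.} Fix $r\in S$ and condition on the variables attached to the other blocks. Let $\bar f$ be the density obtained with $\xi_r=0$. The matrix $\Lambda=(\int e_ie_jf_0^2/\bar f)_{i,j\in B_r}$ has operator norm at most $2$. Let $\varepsilon,\varepsilon'$ be independent sign vectors indexed by $B_r$. The $\chi^2$ divergence of the law of the sample given $\xi_r=1$ from its law given $\xi_r=0$ satisfies
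$$1+\chi^2=\E(1+\rho^2\varepsilon^\top\Lambda\varepsilon')^n\le\E e^{n\rho^2\varepsilon^\top\Lambda\varepsilon'}\le\E e^{n^2\rho^4|\Lambda\varepsilon'|^2/2}\le e^{2\eta^2}\le2 .$$
Their total variation distance is thus at most $1/2$, and any estimator $\hat\xi$ with values in $\{0,1\}^S$ has $\P(\hat\xi_r\ne\xi_r)\ge1/4$. Since $|\hat\xi-\xi|^2\le|S|$, we deduce
\begin{equation}\label{assouad}
\P\big(|\hat\xi-\xi|^2\ge|S|/8\big)\ge1/7 .
\end{equation}

\emph{Good weights would recover $\xi$.} By \eqref{kill} and the form of $|\varphi|^2$, we have $\|L*f\|^2\le C\rho^2\|L\|^2$ on $V_2$, where $n\rho^2\to0$. Proposition~\ref{prop:norm} then shows that $\|L*P_n\|^2\le C\|L\|^2/n$ on $V_2$, with probability at least $1-n^{-2}$. Let $\hat v$ and $z$ be the elements of $V_2$ that represent the linear forms
$$L\mapsto\langle L*P_n,\hat f_{\hat\lambda}\rangle-\langle L*f_0,f_0\rangle\qquad\text{and}\qquad L\mapsto Z(L).$$
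Note that $\hat v$ is a function of the sample alone. For $L\in V_2$ we have $\langle L*f,f\rangle=\langle L*f_0,f_0\rangle+\langle L,\Gamma\xi\rangle$, and so
$$\langle L*P_n,\hat f_{\hat\lambda}-f\rangle=\langle L,\hat v-\Gamma\xi-z\rangle .$$
By \eqref{proj}, with probability at least $1-n^{-2}$,
$$\cE(\hat\lambda)\ge cn\,\|\hat v-\Gamma\xi-z\|^2 .$$
Let $\hat\xi$ minimize $\|\hat v-\Gamma u\|$ over $u\in\{0,1\}^S$. By \eqref{S} and \eqref{assouad},
$$\|\hat v-\Gamma\xi\|\ge\tfrac12\|\Gamma(\hat\xi-\xi)\|\ge c\sqrt m/n$$
with probability at least $1/7$. Finally, \eqref{var} gives $\E\|z\|^2\le Cm\rho^2/n=o(m/n^2)$. Thus $\cE(\hat\lambda)\ge cm/n$ with probability at least $1/7-o(1)$ under the prior, hence under one of the densities in its support.
\end{proof}

\section{An optimal average estimator}\label{sec:upper}

Up to a constant, $\ISE(\hat f_\lambda)$ equals $\|\hat f_\lambda\|^2-2\langle L_\lambda*P_n,f\rangle$. We therefore need an estimator $G(L)$ of the linear form $\langle L*P_n,f\rangle$. When $k\le J$ we take $G=U$, as in least-squares cross-validation (\cite{Rud82}). When $k>J$, we keep $U$ on the first $J$ windows and threshold the estimated energy of the others. This follows the use of thresholding for sparse vectors in \cite{DJ94} and for quadratic functionals in \cite{CL06}.

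Put $T=J/\ell$ and $\sigma=\sqrt\ell/n$. By \eqref{J},
\begin{equation}\label{balance}
T^{-2s}\le\sigma T,\qquad\sigma^2T=J/n^2 .
\end{equation}
With $w(t)=\frac\ell2e^{-\ell|t|}$, the local energy at frequency $t$ is
$$\beta(t)=\int_{|u|>T}w(t-u)|\varphi(u)|^2du .$$
It equals $\E U(H_t)$ for $H_t(x)=\int_{|u|>T}w(t-u)\cos(ux)du$, and we estimate it by
$$\hat\beta(t)=\big(U(H_t)-\tau(t)\big)_+,\qquad\tau(t)=\sigma(1+|t|/T).$$
Since $|H_t|\le1$, the function $\hat\beta$ is bounded and compactly supported. Let $L^T$ have Fourier transform $\tilde L\mathbf 1_{[-T,T]}$, and let $L^\sharp=\tilde L-\ell^{-2}\tilde L''$, so that $w*L^\sharp=\tilde L$. When $k>J$, we take
\begin{equation}\label{G}
G(L)=U(L^T)+\frac1{2\pi}\int L^\sharp\hat\beta .
\end{equation}

Under \eqref{HC}, a slight smoothing is used to remove extremely high frequencies. Let $M$ be the law of the sum of $n^5$ independent uniform variables on $[-n^{-6},n^{-6}]$, which is supported in $[-1/n,1/n]$. Under \eqref{HG}, let $M$ be the Dirac mass at zero. Our weights solve the convex problem
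\begin{equation}\label{weights}
\hat\lambda\in\operatorname{argmin}\big\{\|\hat f_\lambda\|^2-2G(M*L_\lambda)\ :\ \lambda^\top\mathbf 1=1,\ \|\hat f_\lambda\|^2\le n\big\}.
\end{equation}
They depend on $s$ but not on $R$.

\begin{theorem}\label{th:upper}
Assume \eqref{HC} or \eqref{HG}. The weights \eqref{weights} satisfy
$$\sup_{f\in\cF}\E_f\,\cE(\hat\lambda)\le C\,\frac{\min(k,J)}n .$$
\end{theorem}

\begin{proof}
The bounds \eqref{width} and \eqref{taylor} remain valid on $M*V$, since under \eqref{HC} its elements are supported in $[-2bh,2bh]$. Let
$$D(L)=G(L)-\langle L*P_n,f\rangle,\qquad D_*=\sup_{L\in M*V,\ L\ne0}\frac{|D(L)|}{\|L\|_f}.$$

\emph{Reduction to $D_*$.} We claim that, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{key}
\|M*L\|_f\le C\|L*P_n\|\qquad\text{for all }L\in V .
\end{equation}
Under \eqref{HG}, this follows from Propositions~\ref{prop:span} and~\ref{prop:norm}. Under \eqref{HC}, we apply Proposition~\ref{prop:norm} to $M*L$. As $\|M*L*P_n\|\le\|L*P_n\|$, it only remains to bound $\Delta(M*L)$. With probability at least $1-Cn^{-2}$, all gaps between observations exceed $n^{-4}$. In terms of the order statistics,
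$$L(x)=n(L*P_n)(x+X_{(1)})-\sum_{i\ge2}L\big(x-(X_{(i)}-X_{(1)})\big).$$
Hence $\nu(y)=\|L\mathbf 1_{(-\infty,y]}\|$ satisfies $\nu(y)\le n\|L*P_n\|+n\,\nu(y-n^{-4})$. Starting from $\nu(-bh)=0$ and iterating at most $n^4$ times, we get $\|L\|\le2n^{n^4}\|L*P_n\|$. Since $|\tilde M(t)|\le n^{-n^5}$ for $|t|>n^7$, this gives $\Delta(M*L)\le C\|L*P_n\|^2$ and proves \eqref{key}.

The vector $\lambda^*$ is feasible in \eqref{weights}, because $\|\hat f^*\|\le2\|f\|+\|K_{h_1}\|\le Cn^{1/10}$. With $L=L_{\hat\lambda}-L_{\lambda^*}$, comparison of the criterion at $\hat\lambda$ and $\lambda^*$ yields
$$\|L*P_n\|^2=\cE(\hat\lambda)\le2D(M*L)+2\langle L*P_n,M*f-f\rangle .$$
As $\|M*f-f\|\le\|f'\|/n$, we obtain $\cE(\hat\lambda)\le C(D_*^2+n^{-2})$ whenever \eqref{key} holds. In any case $\cE(\hat\lambda)\le4n$. It thus suffices to prove that $\E D_*^2\le C\min(k,J)/n$.

\emph{The linear terms.} Let $(L_i)$ be an orthonormal basis of $M*V$ that diagonalizes the quadratic form $\|L*f\|^2$, with eigenvalues $\kappa_1\ge\kappa_2\ge\dots$. By \eqref{var} and $\|L^T*f\|\le\|L*f\|$,
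\begin{equation}\label{lin}
\E\sup_{L\in M*V}\frac{Z(L)^2+Z(L^T)^2}{\|L\|_f^2}\le\frac Cn\sum_i\frac{\kappa_i}{\kappa_i+1/n}\le\frac Cn\sum_i\min(1,n\kappa_i).
\end{equation}
The last sum is at most $k$. To see that it is also at most $CJ$, let $j=\lceil eC_0J+s\rceil$ and assume $j\le k$, the other case being clear. Let $V'$ be the subspace of $M*V$ on which the moments of order less than $j$ vanish. By \eqref{taylor}, $\tilde L(t)^2\le C\ell(|t|/T)^{2s}\|L\|^2$ on $V'$. The sum of $\tilde L(t)^2$ over an orthonormal basis of $V'$ is the squared norm of the form $L\mapsto\tilde L(t)$, so it is at most $C\ell(|t|/T)^{2s}$. By \eqref{Hf} and \eqref{balance}, the trace of $\|L*f\|^2$ on $V'$ is then at most
$$C\ell T^{-2s}\le C\sigma J\le CJ/n .$$
Since $V'$ has codimension at most $j$, eigenvalue interlacing gives $\sum_{i>j}\kappa_i\le CJ/n$. Therefore \eqref{lin} is at most $C\min(k,J)/n$.

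If $k\le J$, then $D=Z+W$, and by \eqref{var},
$$\E\sup_{L\in M*V}\frac{W(L)^2}{\|L\|_f^2}\le n\sum_i\E W(L_i)^2\le Ck/n .$$
This settles the case $k\le J$.

\emph{The case $k>J$.} Put $H_t^0(x)=\int_{|u|\le T}w(t-u)\cos(ux)du$. From $w*L^\sharp=\tilde L$, we get
$$L^T=\frac1{2\pi}\int L^\sharp(t)H_t^0\,dt,\qquad\langle(L-L^T)*f,f\rangle=\frac1{2\pi}\int L^\sharp\beta .$$
Consequently,
$$D(L)=2Z(L^T)-Z(L)+\frac1{2\pi}\int L^\sharp(t)\big\{W(H_t^0)+\hat\beta(t)-\beta(t)\big\}dt .$$
By \eqref{width}, $\|L^\sharp\|^2\le C\|L\|^2\le Cn\|L\|_f^2$. So we only have to show that the function in braces has expected squared norm at most $CJ/n^2$. First, \eqref{var} gives
$$\int\E W(H_t^0)^2dt\le\frac C{n^2}\int_{|u|\le T}\int w(t-u)^2dt\,du\le\frac{C\ell T}{n^2}=\frac{CJ}{n^2}.$$

Next, fix $t$ and let $Y=U(H_t)-\beta(t)$. We have $\|H_t\|^2\le C\ell$, $\|H_t\|_\infty\le1$ and $\|H_t*f\|^2\le C\ell\beta(t)$. Since $\ell/n\le\sigma$, \eqref{mom} yields $\E Y^4\le C(\sigma\beta+\sigma^2)^2$, where we omit the argument $t$. If $\beta>\tau/2$, we use $|\hat\beta-\beta|\le|Y|+\tau$ and $\sigma\le\tau$ to get $\E(\hat\beta-\beta)^2\le C\tau\beta$. If $\beta\le\tau/2$, then $\hat\beta\le|Y|\mathbf 1_{|Y|>\tau/2}$, so that $\E(\hat\beta-\beta)^2\le\beta^2+4\E Y^4/\tau^2$. In both cases,
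$$\E(\hat\beta-\beta)^2\le C\big(\tau\beta+\sigma^4/\tau^2\big).$$
The second term integrates to $2\sigma^2T$. For the first, $w*\tau\le2\tau$ because $\ell T\ge1$, whence
$$\int\tau\beta\le2\int_{|u|>T}\tau|\varphi|^2\le4R\sigma T^{-2s}.$$
By \eqref{balance}, both integrals are at most $CJ/n^2$.
\end{proof}

\begin{remark}\normalfont
Under \eqref{HC}, the bound $CJ/n$ persists if $k$ and the bandwidths in $[ah,bh]$ are arbitrary functions of the sample, provided that \eqref{G} is always used. Indeed, the proof of \eqref{key} applies, on a single event, to the whole space $\mathcal V$ of even $L^2$ functions supported in $[-bh,bh]$. The bound $\E D_*^2\le CJ/n$ holds, with the same constant, when $V$ is replaced by any finite-dimensional subspace of $\mathcal V$, since \eqref{width} and \eqref{taylor} then hold for all $j$. It extends to $\mathcal V$ by monotone convergence, as $D(M*\cdot)$ is continuous there. In contrast with \cite{CLR18}, the bandwidths need not be close to deterministic ones.
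\end{remark}

Together, Theorems~\ref{th:lower} and~\ref{th:upper} show that, under \eqref{HP} or \eqref{HG},
$$\inf_{\hat\lambda}\ \sup_{f\in\cF}\ \E_f\big[\ISE(\hat f_{\hat\lambda})-\ISE(\hat f^*)\big]\asymp\frac{\min(k,J)}n .$$
Table~\ref{table} displays this rate for $s=2$, the smoothness considered in \cite{CLR18}. For general $s$, under \eqref{HP}, we have $J=1+n^{(9-4s)/(20s+10)}$. Averaging arbitrarily many estimators thus has the same order of cost as averaging two if and only if $s\ge9/4$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|lll|}
\hline
Setting & Number of estimators & Price of averaging\\
\hline
\eqref{HP} & $2\le k\le n^{1/50}$ & $k/n$\\
 & $k\ge n^{1/50}$ & $n^{-49/50}$\\
\hline
\eqref{HG} & $2\le k\le n^{2/55}$ & $k/n$\\
 & $n^{2/55}\le k\le n^\alpha$ & $k^{9/20}\,n^{-49/50}$\\
\hline
\end{tabular}
\caption{Order of the minimax excess ISE for $s=2$.}
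\label{table}
\end{table}

These rates are compatible with the lower bound $k/n$ of \cite{RT07}, which concerns a least favorable dictionary and all bounded densities. Here the dictionary consists of dilates of one kernel, and smoothness limits the number of directions in which the oracle has an advantage. Note also that Theorem~\ref{th:lower} concerns averages: it does not prevent an estimator of another form from having a smaller ISE than the oracle. We have not addressed adaptation to an unknown $s$, the lower bound for general compactly supported kernels, or the Gaussian kernel with $k$ of order $n^{2/5}$ or more.

\end{document}
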